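# ASYMPTOTICALLY SHARP CONVERGENCE THRESHOLDS FOR NEWTON-LIKE METHODS WITH SMALL HÖLDER EXPONENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far Cianciaruso's convergence theorem for Newton-like approximations can be improved when its three moduli are $Kt^\theta$, $Lt^\theta$, $Mt^\theta$ and $\theta\to0$.

In the first part we prove a convergence theorem that admits a first step longer by an unbounded factor. In the second part we construct operators on the plane whose approximations fall into a cycle. If $L\le M$ and $K\le L+M$, the two results give the optimal threshold over all Banach spaces, with its exact asymptotic constant.

For Newton's method the threshold is asymptotic to $\sqrt{4e/5}\,(2K)^{-1/\theta}$ in the real spaces $C(Q)$, $L^1$, $L^\infty$ of dimension at least two, and to $\sqrt{3e/2}\,(2K)^{-1/\theta}$ on the line. Over all Banach spaces we determine it asymptotically within a factor $1.2$.

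**Key Words and Phrases:** Newton-like approximations, Hölder hypotheses, optimal convergence threshold, periodic orbits.

**Mathematics Subject Classification:** 65J15, 47J25.

## 1. Introduction

Let $f$ be a Fréchet differentiable operator between real Banach spaces $X$ and $Y$. To solve

$$f(x)=0 \tag{1}$$

one chooses bounded linear operators $A(x)$ close to $f'(x)$ and forms the approximations

$$x_{n+1}=x_n-A(x_n)^{-1}f(x_n),\qquad n\ge0. \tag{2}$$

We assume that $A(x_0)$ is invertible and that, in a ball $B(x_0,R)$,

$$\|A(x_0)^{-1}(f'(x)-f'(y))\|\le K\|x-y\|^\theta, \tag{3}$$

$$\|A(x_0)^{-1}(A(x)-A(x_0))\|\le L\|x-x_0\|^\theta, \tag{4}$$

$$\|A(x_0)^{-1}(f'(x)-A(x))\|\le M\|x-x_0\|^\theta, \tag{5}$$

where $0<\theta\le1$, $K,L>0$ and $M\ge0$. Since (3) and (5) imply (4) with $L=K+M$, we always suppose $L\le K+M$. Newton's method is the case $L=K$, $M=0$. The question is how large $a:=\|A(x_0)^{-1}f(x_0)\|$ may be.

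In 1956 Vertgeim [11] studied Newton's method under (3). His criterion was improved by De Pascale and Zabreiko [7], Cianciaruso and De Pascale [6], and Cianciaruso [5]. For general $A$, the Lipschitz theory of Rheinboldt [10] and Yamamoto [12] was carried over to general moduli by Argyros [1] and, in 2004, by Cianciaruso [4]. Later refinements use tighter majorizing sequences or restricted domains [2], [3].

Let $a_X(\theta)$ be the supremum of the numbers $b$ such that (2) is well defined and converges to a solution whenever (3)–(5) hold on $X$ and $a\le b$. Put

$$a_*(\theta):=\inf_X a_X(\theta),\qquad \Lambda:=K+L+\min\{L,M\}.$$

We fix $K,L,M$ and let $\theta\to0$. If $L\le M$ and $K\le L+M$, we prove that $a_*(\theta)\sim c\,\Lambda^{-1/\theta}$, with $c$ given by (6) below. If $L=K+M$, the same formula holds for $a_X(\theta)$ in $C(Q)$, $L^1$ and $L^\infty$ of dimension at least two. For the two situations with which [4] ends, Newton's method and three equal moduli, the results are as follows.

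| Data | Spaces | $\Lambda^{1/\theta}\times$ threshold, as $\theta\to0$ |
|---|---|---|
| $K=L=M$ | all Banach spaces | $4(e/49)^{1/3}=1.525\ldots$ |
| Newton | $C(Q)$, $L^1$, $L^\infty$, dimension $\ge2$ | $\sqrt{4e/5}=1.474\ldots$ |
| Newton | $\mathbb R$ | $\sqrt{3e/2}=2.019\ldots$ |
| Newton | all Banach spaces | between $\frac34\sqrt e=1.236\ldots$ and $1.474\ldots$ |

On this scale the theorem of [4] gives the constant $0$, and so does every criterion based on the usual scalar recurrence (Proposition 2.3). That recurrence bounds $\|x_n-x_0\|$ by the sum of the steps. We show instead that the iterates soon enter a small ball around the solution, and we then use a local estimate. Such estimates, and cycles of period two as extremal examples, are familiar from the theory of convergence radii; see [8]. Here the data are centered at $x_0$, and the cycle must be reached from $x_0$.

Our results are asymptotic in $\theta$. We do not prove sharpness when $M<L<K+M$ or $K>L+M$, and we do not determine the constant in the last row of the table.

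## 2. Convergence of the Newton-like approximations for small Hölder exponents

We first recall the result of [4] in the Hölder case. Let $r_\beta$ be the smaller zero of

$$\varphi_\beta(r):=\frac{\beta Kr^{1+\theta}}{1+\theta}-r+a .$$

Let $\alpha$ be the least $\beta\ge1$ for which this zero exists and

$$K(v-u)^{1+\theta}+(1+\theta)(L+M)u^\theta(v-u)\le\beta K(v^{1+\theta}-u^{1+\theta})$$

whenever $a\le u\le r_\beta$ and $v=u+\varphi_\beta(u)/(1-Lu^\theta)$.

**Theorem 2.1.** [4] *If (3)–(5) hold, $r_\alpha\le R$, $\varphi_\alpha(R)\le0$ and $Lr_\alpha^\theta<1$, then the approximations (2) are well defined and converge to a solution of (1).*

To state our theorem, put $k:=K/\Lambda$ and $\ell:=L/\Lambda$. Let $j:=0$ if $M\le L$ and $j:=1$ if $M>L$, and set

$$\Gamma(r,\varepsilon):=(1-k)\ln(r+\varepsilon)+k\int_0^1\ln(jr+s\varepsilon)\,ds .$$

Note that $\Gamma(br,b\varepsilon)=\Gamma(r,\varepsilon)+\ln b$. We define $c$ and $c'$ by

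$$\ln c:=-\Gamma\Big(\frac1{1-k},\frac k{2(1-\ell)}\Big),\qquad \ln c':=-\Gamma\Big(\frac1{1-k},\frac k{1-k^2}\Big). \tag{6}$$

A space has the *3.2 intersection property* [9] if any three closed balls that meet pairwise have a common point. In $C(Q)$ and $L^\infty$ the pointwise maximum of the three functions "center minus radius" is such a point. The spaces $L^1$ also have the property [9].

**Theorem 2.2.** *Let $b>0$, and suppose that one of the following holds:*

*(i) $M\ge L$ and $b<c$;*

*(ii) $X$ has the 3.2 intersection property and $b<c$;*

*(iii) $L=K+M$ and $b<c'$.*

*There is $\theta_0>0$, depending only on $K,L,M,b$, with the following property. If $\theta<\theta_0$, $a\le b\Lambda^{-1/\theta}$, and (3)–(5) hold with $R\ge 3b\Lambda^{-1/\theta}/(1-k)$, then the approximations (2) are well defined and converge to a solution of (1).*

**Proof.** We may take $x_0=0$, $Y=X$ and $A(0)=I$. Replacing $f(x)$, $A(x)$ by $\lambda f(x/\lambda)$, $A(x/\lambda)$ multiplies $a$ by $\lambda$ and divides $K,L,M$ by $\lambda^\theta$. So we may also take $\Lambda=1$ and $R=3r$, where $r:=b/(1-K)$.

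Put $T:=I-f$ and $E:=I-A$. Then $T'(0)=0$, and (2) reads

$$x_{n+1}=T(x_n)+E(x_n)(x_{n+1}-x_n). \tag{7}$$

For small $\theta$ the equation $b+Kt^{1+\theta}/(1+\theta)=t$ has a smallest root $r_\theta$, and $r_\theta\to r$. The map $T$ is a contraction of the closed ball $B(0,r_\theta)$ into itself. Let $x_*$ be its fixed point, and write $u_n:=\|x_n-x_*\|$ and $d_n:=\|x_{n+1}-x_n\|$.

*Step 1. Fix $r',\varepsilon'>0$ with $\Gamma(r',\varepsilon')<0$ and $\rho:=r'+\varepsilon'<R$. For small $\theta$, if $\|x_*\|\le r'$ and some $u_n\le\varepsilon'$, then the approximations converge to $x_*$.*

We have $\|A(x_n)^{-1}\|\le(1-L\rho^\theta)^{-1}$ and

$$A(x_n)(x_{n+1}-x_*)=\int_0^1\big[A(x_n)-f'(x_*+s(x_n-x_*))\big](x_n-x_*)\,ds .$$

The bracket has norm at most $K((1-s)\varepsilon')^\theta+M\rho^\theta$, and also at most $K(r'+s\varepsilon')^\theta+L\rho^\theta$. Hence the error shrinks at each step by a fixed factor less than $1$, provided that

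$$K\int_0^1(jr'+s\varepsilon')^\theta ds+(1-K)\rho^\theta<1 .$$

The left side equals $1+\theta\,\Gamma(r',\varepsilon')+O(\theta^2)$, which proves the claim.

*Step 2. The first iterates.* Here $o(1)$ refers to $\theta\to0$ with $n$ fixed, uniformly in $X$, $f$ and $A$.

Put $P:=1-L=K+\min\{L,M\}$. In $B(0,R)$ we have $\|T'(z)-E(x)\|\le(2R)^\theta P$. By (7),

$$x_{n+1}-T(z)=\big[T(x_n)-T(z)-E(x_n)(x_n-z)\big]+E(x_n)(x_{n+1}-z),$$

and therefore

$$\|x_{n+1}-T(z)\|\le(2R)^\theta\big(P\|x_n-z\|+L\|x_{n+1}-z\|\big). \tag{8}$$

Taking $z=x_*$ gives $u_{n+1}\le u_n+o(1)$. Thus any fixed number of iterates is well defined and has norm at most $2r+o(1)$.

Taking $z=x_{n+1}$ gives $\|f(x_{n+1})\|\le Pd_n+o(1)$. Also $\|f(x_1)\|=\|T(x_1)-T(0)\|\le Kb+o(1)$. With $d:=Kb/P$, induction yields

$$\|f(x_n)\|\le Pd+o(1),\qquad d_n\le d+o(1)\qquad(n\ge1).$$

Finally, (8) implies

$$u_{n+1}\le K\|z-x_*\|+P\|z-x_n\|+L\|z-x_{n+1}\|+o(1).$$

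In case (i) take $z=x_n$. Since $K+2L=1$,

$$u_{n+1}\le Ku_n+(1-K)d/2+o(1).$$

In case (ii) take $z$ in the three balls with centers $x_*,x_n,x_{n+1}$ and radii

$$\tfrac12(u_n+u_{n+1}-d_n),\qquad \tfrac12(u_n-u_{n+1}+d_n),\qquad \tfrac12(u_{n+1}-u_n+d_n).$$

This gives

$$(2-K+P-L)u_{n+1}\le(K+P-L)u_n+(1-K)d+o(1).$$

As $P\ge L$ and $K<1$, both recurrences are contractive, with fixed point $d/2$.

In case (iii) we have $P=L=1/2$. Taking $z=T(x_n)$ gives $u_{n+1}\le K^2u_n+Kb+o(1)$, with fixed point $Kb/(1-K^2)$.

Let $\varepsilon$ be the relevant fixed point. For each $\varepsilon'>\varepsilon$ there is a fixed $n$ such that $u_n\le\varepsilon'$ for all small $\theta$.

The bound on $b$ has not yet been used. It says exactly that $\Gamma(r,\varepsilon)<0$. Hence Step 1 applies with $r'$ and $\varepsilon'$ slightly larger than $r$ and $\varepsilon$. $\square$

We now compare Theorem 2.2 with the majorant method. The usual estimate of the steps of (2) leads to $s_0=0$, $s_1=a$ and

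$$\delta_{n+1}=\frac{K\delta_n^\theta/(1+\theta)+Ms_n^\theta}{1-Ls_{n+1}^\theta}\,\delta_n,\qquad \delta_n:=s_{n+1}-s_n. \tag{9}$$

The proof of Theorem 2.1 constructs a sequence that dominates $(s_n)$ and stays below $L^{-1/\theta}$.

**Proposition 2.3.** *If $Ls_n^\theta<1$ for all $n$, then $a=o\big((K+L+M)^{-1/\theta}\big)$ as $\theta\to0$.*

**Proof.** Rescale so that $K+L+M=1$. By monotonicity in $a$, it suffices to exclude each fixed $a>0$ for small $\theta$.

Put $\eta:=Ka/2$, so that $\delta_1\ge2\eta$ for small $\theta$. Choose $\bar s$ with $K(\ln\eta-1)+(1-K)\ln\bar s>0$. As long as $\delta_n\ge\eta$, with $n\ge1$, formula (9) gives $\delta_{n+1}/\delta_n\ge1-O(\theta)$, and it gives $\delta_{n+1}\ge\delta_n$ if $s_n\ge\bar s$. The level $\bar s$ is therefore reached after a bounded number of steps, and $\delta_n\ge\eta$ for all $n$. So $(s_n)$ is unbounded, a contradiction. $\square$

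Thus criteria derived from (9) admit only $a=o(\Lambda^{-1/\theta})$. This remains true if $M$ is replaced in (9) by $\min\{L,M\}$.

## 3. Divergence of the Newton-like approximations beyond the threshold

Let $\ell_\infty^2$ denote the plane with the maximum norm.

**Theorem 3.1.** *Suppose that either*

*(I) $L=K+M$, or*

*(II) $L\le M$ and $K\le L+M$.*

*Let $b>c$. For all small $\theta$ there are $f$ and $A$ that satisfy (3)–(5) on the whole of $\ell_\infty^2$, with $a\le b\Lambda^{-1/\theta}$, for which (2) is well defined and eventually alternates between two distinct points.*

**Proof.** Take $\Lambda=1$. Put $C:=K$ in case (I) and $C:=0$ in case (II). In both cases

$$C-K=2L-1,\qquad 0\le L-C\le M,\qquad K\le L+M .$$

Set

$$r:=\frac c{1-K},\qquad \varepsilon:=\frac{Kc}{2(1-L)},\qquad \rho:=r+\varepsilon .$$

Then $\Gamma(r,\varepsilon)=0$ and $\varepsilon<r$. Points are written $x=(t,v)$, and the cycle will be $z_\pm:=(\rho,\pm\varepsilon)$. The second coordinate will oscillate, and the oscillation will push the first coordinate out to $\rho$.

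We construct $T=(T_1,T_2)=I-f$ and $E=I-A$ with $a<b$, allowing $K,L,M$ to be multiplied by $e^{O(\delta)\theta}$. This suffices: rescaling removes that factor and multiplies $a$ by $e^{O(\delta)}$, while $b-c$ and $\delta$ are arbitrarily small. The constants in $O(\delta)$ depend only on $K,L,M$. Those in $O(\theta)$ may depend on all choices made before $\theta$.

Row vectors carry the $\ell_1$ norm, and the norm of a matrix is the largest norm of a row. For a scalar function $F$, the norm of $F'$ is the larger of the two numbers $|\partial F|$, where $\partial:=\partial_v\pm\partial_t$. We write $s\prec M$ to mean that $s<M$ or $s=0$.

An *$\eta$-cutoff* is a smooth $\chi:\mathbb R^2\to[0,1]$ that equals $1$ near $0$, is supported in $B(0,\eta)$, and satisfies $\|x\|\,\|\chi'(x)\|\le\eta$. For every $\eta>0$, a slowly varying function of $\ln(t^2+v^2)$ provides one.

*Step 1. The second coordinate.* Fix $b'\in(c,b)$ and numbers $\varepsilon_1>\dots>\varepsilon_m>\varepsilon$. Here $m$ is large and $\varepsilon_1-\varepsilon$ is small, as required in Step 2. Put $\varepsilon_n:=\varepsilon$ for $n>m$, and $v_n:=(-1)^n\varepsilon_n$ for $n\ge1$. Let $v_0:=v_1-b'$ in case (I) and $v_0:=v_1+b'$ in case (II).

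We claim that there is a smooth function $g(v)=(C-K)v+w(v)$ with the following properties. First, $0\le w'\le K$, $w''$ is bounded, and $w=0$ near $[-\varepsilon,\varepsilon]$. Second, $g(v_0)=v_1$ and $g'(v_0)=0$. Third, for $1\le n\le m$,

$$v_{n+1}=g(v_n)+\lambda_n(v_{n+1}-v_n), \tag{10}$$

$$0<\lambda_n<L,\qquad C-K<g'(v_n)<C,\qquad |\lambda_n-g'(v_n)|\prec M. \tag{11}$$

Prescribe $w(v_n)=(-1)^n\eta(\varepsilon_n-\varepsilon)$ with $\eta>0$ small. Then (10) gives

$$\lambda_n=L-\frac{(1-L)(\varepsilon_n-\varepsilon_{n+1})-\eta(\varepsilon_n-\varepsilon)}{\varepsilon_n+\varepsilon_{n+1}}\in(0,L).$$

Since $C-K\le0$ and $L-M\le C$, values $g'(v_n)$ satisfying (11) can be chosen.

It remains to check that the difference quotients of $w$ between consecutive nodes, on either side of $(-\varepsilon,\varepsilon)$, lie in $(0,K)$. They all equal $\eta$, except the one next to $v_0$.

- In case (I), $\varepsilon=Kc$, and this quotient tends to $\varepsilon_1/b'\in(0,K)$ as $\eta\to0$.
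- In case (II), $\varepsilon=Kc/(1+K)$, so $Kv_0>\varepsilon_1$. The quotient tends to $(Kv_0-\varepsilon_1)/(v_0-\varepsilon_2)\in(0,K)$.

The claim follows.

*Step 2. The first coordinate.* Fix $\mu<1$ so close to $1$ that

$$t_1:=(1-\mu K)\rho-\mu(1-K)\varepsilon$$

lies in $(0,b)$. This is possible because $t_1\to c$ as $\mu\to1$. Put $t_0:=0$ and

$$t_n:=\rho+\Big(\frac{\mu K-\mu C/2}{1-\mu C/2}\Big)^{n-1}(t_1-\rho)\quad(1\le n\le m),\qquad t_n:=\rho\quad(n>m).$$

Let $x_n:=(t_n,v_n)$. Define rows $\pi_0:=0$ and, for $n\ge1$,

$$\pi_n:=\tfrac{\mu C}2\big(1,(-1)^{n+1}\big)+(0,\gamma_n),\qquad \tilde\pi_n:=\pi_n+\big(0,(-1)^{n+1}\mu(L-C)\big),$$

where $\gamma_n$ is determined by

$$t_{n+1}=t_1+\mu Kt_n+\tilde\pi_n(x_{n+1}-x_n). \tag{12}$$

Because $2L-C=1-K$, we have $\gamma_n=0$ for $n>m$. Moreover, $\max|\gamma_n|$ is as small as we wish when $m$ is large and $\varepsilon_1-\varepsilon$ is small. We can therefore arrange that

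$$\|\tilde\pi_n\|<L,\qquad \|\tilde\pi_n-\pi_n\|\prec M, \tag{13}$$

and that the rows $(\mu K,0),\pi_0,\pi_1,\dots$ form a set of diameter less than $K$.

With an $\eta$-cutoff $\chi$, put

$$h(x):=t_1+\mu Kt+\sum_{n=0}^{m+2}\chi(x-x_n)\,\big(\pi_n-(\mu K,0)\big)(x-x_n).$$

For small $\eta$ the supports are disjoint, $h(x_n)=t_1+\mu Kt_n$, $h'(x_n)=\pi_n$, and the range of $h'$ has diameter less than $K$.

*Step 3. The profile near the cycle.* Let

$$\Delta_i:=\{|t-\rho|+|v|\le\varepsilon+i\delta\},\qquad \sigma(x):=\min_\pm\|x-z_\pm\|,$$

with $\delta$ so small that $w(v)=0$ on $\Delta_4$. We define a function $H$ on $\Delta_4$.

Suppose first that $M\le L$. Let $\nu$ be an $\ell_p$ norm, with $p$ even and $2^{1/p}\le1+\delta$. Let $\zeta(v)$ be smooth and nondecreasing, equal to $0$ for $v\le-\delta$ and to $1$ for $v\ge\delta$. Put

$$H_\pm:=\frac{\pm\varepsilon^{1+\theta}+(v\mp\varepsilon)\,\nu(x-z_\pm)^\theta}{1+\theta},\qquad H:=\zeta H_++(1-\zeta)H_- .$$

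Then $H'(z_\pm)=0$. Since $|\partial\nu|\le1+\delta$, differentiation gives $\partial H_\pm\le e^{2\delta\theta}\|x-z_\pm\|^\theta$. For $|v|\le\delta$, the distances to $z_+$ and $z_-$ have ratio $1+O(\delta)$, and

$$(1+\theta)(H_+-H_-)\le2\varepsilon^{1+\theta}-(\varepsilon-v)^{1+\theta}-(\varepsilon+v)^{1+\theta}\le0 .$$

Consequently

$$\partial H\le e^{O(\delta)\theta}\sigma^\theta. \tag{14}$$

Suppose next that $M>L$. Fix $\gamma\in(0,1)$ with $K(1-\gamma)\le M-L$, and let $H$ be the odd function of $v$ with

$$\frac{dH}{dv}=(r+|v|)^\theta\Big[1-\gamma\big(1-\theta^{-2}\big||v|-\varepsilon\big|\big)_+\Big]. \tag{15}$$

In both cases

$$\pm KH(z_\pm)/\varepsilon+(1-K)\rho^\theta=1+\theta\,\Gamma(r,\varepsilon)+O(\theta^2)=1+O(\theta^2).$$

We multiply $H$ by a factor $1+O(\theta^2)$, which preserves (14), to obtain exactly

$$KH(z_\pm)=\pm\varepsilon\big(1-(1-K)\rho^\theta\big). \tag{16}$$

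*Step 4. Definition of $T$ and $E$.* Mollify the function

$$v\,\min\Big\{1,\frac{\varepsilon+\delta/2}{|t-\rho|+|v|}\Big\}$$

with an even kernel of small support, and call the result $S$. Before mollification, the norm of the derivative equals the displayed minimum. Thus $S=v$ near $\Delta_0$, $|\partial S|\le1$ everywhere, and $\sup|\partial S|<1$ outside $\Delta_1$. Put

$$W:=(C-K/2)v-(K/2)S-g .$$

Then $W=0$ near $\Delta_0$ and $\partial W\ge0$ on $\Delta_4$. Moreover, $\partial(g+W)$ lies in $[C-K,C]$, and outside $\Delta_1$ it stays in a compact subset of $(C-K,C)$.

For $1\le n\le m$ choose smooth functions $\psi_n$, equal to $1$ near $x_n$, with disjoint compact supports in the set where $C-K<g'<C$. These supports avoid $\Delta_4$ and $x_0$. Choose also a smooth $\psi$ with values in $[0,1]$, equal to $1$ on $\Delta_1$ and supported in $\Delta_2$.

Take $\delta_0\le\delta/2$ such that $(1+\sup|g''|/K)\sqrt{\delta_0}\le1/4$ and $U:=B(x_0,\delta_0/2)$ avoids $\Delta_4$ and the supports of the $\psi_n$. Let $N$ be a large constant and $\chi_0$ an $\eta_0$-cutoff with $\eta_0<\delta_0/2$; both are fixed in Step 5. Define

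$$G:=g+\psi\big[C(\rho^\theta-1)v-K(H-v)\big]+N\theta\big[W-\chi_0(x-x_0)(W-W(x_0))\big],$$

$$T:=(h,G)+\sum_{n=1}^m\psi_n\xi_n,$$

where the vectors $\xi_n$ are chosen below. We have $T'(x_0)=0$. Replace $x_1$ by $T(x_0)$, which moves it by $O(\theta)$. Then $a=\max\{t_1,b'\}+O(\theta)<b$.

Define $E$ as follows.

- For $1\le n\le m$, the matrix $E(x_n)-T'(x_n)$ has rows $\tilde\pi_n-\pi_n$ and $(0,\lambda_n-g'(v_n))$.
- For $n>m$, the matrix $E(x_n)$ has rows $\tilde\pi_n$ and $(0,L\rho^\theta)$.
- At all other points, $E:=\frac L{L+M}T'$.

The vectors $\xi_n$ do not affect $T'(x_n)$. By (10) and (12), we can choose $\xi_n=O(\theta)$ so that (7) holds for $1\le n\le m$. For $n>m$, equation (7) follows from (12) and (16), because $T_2(z_\pm)=\pm C\rho^\theta\varepsilon-KH(z_\pm)$. As $\|E(x_n)\|<1$, the sequence $(x_n)$ is the sequence (2).

Conditions (4) and (5) hold at $x_1,\dots,x_m$ by (11) and (13), since $\|x_n-x_0\|^\theta\to1$. At $z_\pm$ the first rows are handled in the same way. For the second rows, use $\|z_\pm-x_0\|\ge\rho$ together with $L-C\le M$ if $M\le L$, or $L+K(1-\gamma)\le M$ if $M>L$. At all other points, (4) and (5) follow from (3) and $K\le L+M$. It remains to prove (3).

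*Step 5. The Hölder condition.* Write $D:=\|x-x'\|$. We shall use

$$\min\{K_1,K_2D\}\le K_1^{1-\theta}K_2^\theta D^\theta. \tag{17}$$

The derivative $T_1'$ has oscillation at most a fixed $K_1<K$ and a bounded Lipschitz constant. So (17) settles the first row.

For the second row, fix either sign in $\partial$ and put $q:=(C\rho^\theta-\partial T_2)/K$. We must show that

$$|q(x)-q(x')|\le e^{O(\delta)\theta}D^\theta. \tag{18}$$

We first collect bounds for $q$. On $\Delta_1$ we have $q=\partial H-N\theta\,\partial W/K\le\partial H$, with equality near $\Delta_0$. If $M\le L$, differentiation of $H_\pm$ gives

$$q=(1+O(\theta))\sigma^\theta,\qquad \|q'\|=O(\theta)\,\sigma^{\theta-1}\qquad\text{on }\Delta_4. \tag{19}$$

If $M>L$, then on $\Delta_4$ we have $1-\gamma-O(\theta)\le q\le1+O(\theta)$, and $q$ has Lipschitz constant $O(\theta^{-2})$. In either case $0\le q\le\partial H$ on $\Delta_1$.

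On $U$, the derivative $\partial T_2$ is a convex combination of $g'$ and $\partial(g+W)$, up to an error $N\theta\eta_0\sup\|W'\|$. Also $|\partial T_2|\le K/4$ there. Hence, once $N$ is fixed, a small $\eta_0$ gives on $U$

$$\tfrac12\le q\le\rho^\theta+\delta\theta\ \text{ in case (I)},\qquad -\delta\theta\le q\le\tfrac12\ \text{ in case (II)}. \tag{20}$$

Thus $-N_1\theta\le q\le1+N_1\theta$ on $\Delta_1\cup U$, with $N_1>0$ independent of $N$.

Put $N_2:=N_1+\ln(1/\delta_0)$. We fix $N$ so large that

$$N_2\theta\le q\le1-N_2\theta\qquad\text{outside }\Delta_1\cup U. \tag{21}$$

This is possible because $\partial(g+N\theta W)$ stays there at a distance at least a fixed multiple of $N\theta$ from both ends of $[C-K,C]$. The term containing $\psi$ and the factor $\rho^\theta$ raise $q$ by at most a multiple of $\theta$ independent of $N$. On $\Delta_2\setminus\Delta_1$, $q$ is bounded away from $0$. On the supports of the $\psi_n$ it is bounded away from both $0$ and $1$.

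We now prove (18) by considering four cases.

*(a) Both points lie in $\Delta_4$.* If $M>L$, use (17), $\gamma<1$ and $\theta^{-2\theta}\to1$.

If $M\le L$, then (14) and (21) give $0\le q\le e^{O(\delta)\theta}\sigma^\theta$ on $\Delta_4$, since $\sigma\ge\delta_0$ outside $\Delta_1$. Suppose $\sigma(x)\le\sigma(x')$.

- If $\sigma(x)\le\delta D$, both values of $q$ lie in $[0,e^{O(\delta)\theta}D^\theta]$.
- If $\delta D<\sigma(x)\le2D$, both equal $(1+O(\theta))D^\theta$ by (19).
- If $\sigma(x)>2D$, integrating (19) along the segment bounds their difference by $O(\theta)D^\theta$.

*(b) $D\le\delta_0$, and one point lies outside $\Delta_4$.* Then both lie outside $\Delta_2$, so

$$|q(x)-q(x')|\le(1+\sup|g''|/K)D\le D^\theta .$$

*(c) $D>\delta_0$, and one point lies outside $\Delta_1\cup U$.* By (21),

$$|q(x)-q(x')|\le1+\theta\ln\delta_0\le D^\theta .$$

*(d) $x=(t,v)\in\Delta_1$ and $x'\in U$.* Here $D\ge r+|v|-2\delta$ and $D\ge\rho-\sigma(x)-\delta$. In particular $D^\theta\ge3/4$.

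In case (I), by (19) and (20), the difference is at most $3/4$ unless $\sigma(x)\le\delta$. In that event it is at most $\rho^\theta+\delta\theta\le e^{O(\delta)\theta}D^\theta$.

In case (II), $q(x')-q(x)\le1/2$, while

$$q(x)-q(x')\le\partial H(x)+\delta\theta\le e^{O(\delta)\theta}(r+|v|)^\theta\le e^{O(\delta)\theta}D^\theta .$$

The middle inequality follows from (15) if $M>L$, and from (14) and $\sigma(x)\le\varepsilon+\delta<r$ if $M=L$.

This proves (18) and the theorem. $\square$

**Corollary 3.2.** *As $\theta\to0$, the following hold.*

*(i) If $L\le M$ and $K\le L+M$, then $a_*(\theta)\sim c\Lambda^{-1/\theta}$.*

*(ii) If $L=K+M$ and $X$ is a real space $C(Q)$, $L^1$ or $L^\infty$ of dimension at least two, then $a_X(\theta)\sim c\Lambda^{-1/\theta}$.*

*(iii) If $L=K+M$, then $c'-o(1)\le\Lambda^{1/\theta}a_*(\theta)\le c+o(1)$.*

**Proof.** Each space in (ii) contains an isometric copy of $\ell_\infty^2$. By the Hahn–Banach theorem there is a projection $\Pi$ of norm one onto this copy. The maps $T(\Pi x)$ and $E(\Pi x)\Pi$ transfer the example to $X$. Now combine Theorems 2.2 and 3.1. $\square$

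**Remark.** The function $\varphi_\beta$ has a zero exactly when $a\le\frac\theta{1+\theta}(\beta K)^{-1/\theta}$. In cases (i) and (ii) of the corollary, the infimum of the multipliers $\beta$ for which this condition guarantees convergence is therefore

$$\alpha_{\rm opt}(\theta)=\frac\Lambda K\Big(1-\theta\ln\frac1\theta-\theta\ln c+o(\theta)\Big). \tag{22}$$

No smaller multiplier can serve in Theorem 2.1. Formula (22) concerns convergence alone; we do not claim that the error bounds of [4] persist down to this value.

## 4. Newton's method and the case of equal moduli

For Newton's method, $k=\ell=1/2$ and $2\Gamma(r,\varepsilon)=\ln(\varepsilon(r+\varepsilon)/e)$. Hence $c=\sqrt{4e/5}$ and $c'=\frac34\sqrt e$. Over all Banach spaces, the optimal multiplier is

$$2-2\theta\ln(1/\theta)+O(\theta).$$

By contrast, taking $t=1/2$ in formula (20) of [4] gives $\alpha(\theta)\ge2-O(\theta)$. The bound on $a$ obtained there from $\alpha(\theta)$ is thus too small by a factor of order at least $1/\theta$.

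Scalar equations do not reveal the optimal constant.

**Theorem 4.1.** *If $L=K$ and $M=0$, then $a_{\mathbb R}(\theta)\sim\sqrt{3e/2}\,(2K)^{-1/\theta}$ as $\theta\to0$.*

**Proof.** Take $K=1/2$, $x_0=0$, $f'(0)=1$ and, by symmetry, $f(0)=-a$. Write $\mathcal N(x):=x-f(x)/f'(x)$.

*Divergence.* Fix $a>\sqrt{3e/2}$. Let $f'=1$ for $x\le0$ and $f'=1-Kx^\theta$ on $[0,a]$. Put $p:=x_1=a$ and $q:=x_2=2a+O(\theta)$. On $[p,q]$ let $f'$ be a convex combination of $1-Kx^\theta$ and

$$1+K\min\{(x-p)^\theta-p^\theta,\ (q-x)^\theta-q^\theta\},$$

and let $f'$ be constant for $x\ge q$. The two functions agree at $p$ and $q$. On $[p,q]$ we have $1-Kx^\theta\le f'(x)\le f'(p)+K(x-p)^\theta$, and subadditivity of $x^\theta$ gives (3).

The means of the two functions on $[p,q]$ are $\frac12+o(1)$ and $1-K\theta\ln(3e)+o(\theta)$. The number

$$f'(p)+f'(q)=1-K\theta\ln(2a^2)+o(\theta)$$

lies between them. Choose the combination with this mean. Then $f(q)=(q-p)f'(q)$, so $\mathcal N(q)=p$.

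*Convergence.* Let $a\le b<\sqrt{3e/2}$, and fix $\varepsilon'>b/2$ close to $b/2$. The proof of Theorem 2.2 gives a solution $0\le x_*\le r_\theta=2b+o(1)$, and an index $n_0$ with $u_{n_0}\le\varepsilon'$.

Suppose that the approximations do not converge. Since $\Gamma(3b/4,\varepsilon')<0$ and $\Gamma(2.1b,b/4)<0$, Step 1 of that proof shows that $x_*>3b/4$ and that $u_n>b/4$ for all $n$.

Call a pair $p<x_*<q$ *bad* if $\mathcal N(p)\ge q$ and $\mathcal N(q)\le p$. With $d:=q-p$, a bad pair satisfies $d(f'(p)+f'(q))\le\int_p^qf'$. Split the integral at $p+d/3$, and apply (3) from $p$ on the first piece and from $q$ on the second. Using $f'(x)\ge1-K|x|^\theta$, we obtain for $p>0$

$$2\le\tfrac23p^\theta+\tfrac13q^\theta+\frac{\frac13(d/3)^\theta+\frac23(2d/3)^\theta}{1+\theta}. \tag{23}$$

In the range

$$p\ge b/5,\qquad q\le r_\theta,\qquad b/2\le d\le2\varepsilon'+o(1), \tag{24}$$

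the right side of (23) equals

$$2+\frac\theta3\ln\frac{4p^2qd^3}{27e^3}+O(\theta^2).$$

The function $(2b-d)^2d^3$ increases for $d\le6b/5$. So $4p^2qd^3/27$ exceeds $(2b^2/3)^3<e^3$ by at most an arbitrarily small amount. Hence no bad pair lies in the range (24).

After step $n_0$, the iterates move monotonically towards $x_*$ until they cross it, and one crossing increases the error by at most $o(1)$. Let $p\mapsto q$ be the first crossing from left to right. The concave function $\phi(x):=x-Kx^{1+\theta}/(1+\theta)-b$ satisfies $f\ge\phi$ and $f'\ge\phi'>0$ on $[0,r_\theta]$. Therefore $q\le p-\phi(p)/\phi'(p)\le r_\theta$, and $(p,q)$ satisfies (24).

The next crossing $q'\mapsto p'$ has $q'\le q$. It also has $p'>p$, since otherwise $(p,q')$ would be bad. Repeating the argument, we see that the successive crossing intervals are nested. By continuity, $\mathcal N$ interchanges the endpoints of their intersection. These form a bad pair in the range (24), a contradiction. $\square$

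Our last example is the Hölder version of the closing example of [4], in which all three moduli equal $Kt^\theta$. Here $k=\ell=1/3$, so (6) and Corollary 3.2 give, over all Banach spaces,

$$a_*(\theta)\sim4\Big(\frac e{49}\Big)^{1/3}(3K)^{-1/\theta}.$$

By Proposition 2.3, Theorem 2.1 reaches only $o\big((3K)^{-1/\theta}\big)$.
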